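\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\outdeg}{outdeg}
\newcommand{\groups}{\mathcal{S}}

\title{Short proofs for the price of multi-group transductive learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bergam, Deng, and Hsu proved that a leave-one-out learner serving $k$ groups on $n$ points loses, in the worst case, a factor $\Theta(\min\{k,\sqrt n\})$ against learners that each serve one group. We give short, self-contained proofs of their lower bound and of both matching upper bounds, with no loss in any parameter. The lower bound uses their instance, described so that one observation about lamps and switches verifies it. The upper bounds come from simpler algorithms and take one paragraph each. We also determine the worst-case factor up to an additive constant, which settles a conjecture of theirs.
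\end{abstract}

\section{Introduction}

A \emph{multi-group} learner is judged separately on each of several, possibly overlapping, parts of its domain~\citep{blum2020,rothblum2021,tosh2022}. With i.i.d.\ data, this costs little compared to learning each part alone~\citep{tosh2022,ardeshir2026}. \citet{bergam2026price} discovered that the leave-one-out \emph{transductive} setting behaves very differently. Their main theorem gives $k$ groups on $\binom k2$ points such that each group can be learned with one mistake, while every single learner can be forced into $(k-1)/2$ expected mistakes on some group. They match this with two upper bounds, so the worst-case ratio, or \emph{price}, is $\Theta(\min\{k,\sqrt n\})$ for $k$ groups on $n$ points.

In this paper, we give simpler proofs of all three bounds (Table~\ref{tab:summary}). They use only averaging and one application of the Cauchy--Schwarz inequality.
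\begin{itemize}
\item For the lower bound (Section~\ref{sec:lb}), the instance is theirs and the saving is in the verification. We define the concept class by the single condition that exactly one lamp is lit. This removes the linear algebra, the analysis of the individual fibers and group subgraphs, and the appeal to a min--max theorem for orientations.
\item For the $O(\sqrt n)$ bound (Section~\ref{sec:peeling}), the original proof uses two lemmas to show, by contradiction, that some vertex can be peeled. We name the vertex: it is the lightest one under an explicit weighting. The resulting bound is stronger, and the algorithm does not need to know the groups.
\item For the $O(k)$ bound (Section~\ref{sec:priority}), we replace a weighted random vote among the groups by a fixed order of priority. The resulting learner is deterministic.
\end{itemize}
Section~\ref{sec:constants}, which these proofs do not need, finds the optimal constants. We do not revisit the separate results of \citet{bergam2026price} on statistical learning.

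\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{@{}lccc@{}}
\toprule
\textbf{Bound} & \textbf{\citet{bergam2026price}} & \textbf{Short proof} & \textbf{Theorem~\ref{thm:sharp}} \\
\midrule
Lower, with $\opt_S=1$ & $(k-1)/2$ & $(k-1)/2$ \ {\scriptsize [Thm.~\ref{thm:lb}]} & --- \\
Upper, in terms of $n$ & $2\sqrt n\,\rho(G^S)$ & $\sqrt{2n\,\rho(G^S)}$ \ {\scriptsize [Thm.~\ref{thm:peel}]} & $\sqrt{n/2}\,\opt_S$ $(\ast)$ \\
Upper, in terms of $k$ & $k\opt_S$ $(\ast)$ & $k\opt_S$ \ {\scriptsize [Thm.~\ref{thm:priority}]} & $\frac{k+1}{2}\opt_S$ $(\ast)$ \\
\bottomrule
\end{tabular}
\caption{Bounds on the expected number of leave-one-out mistakes on a group $S$, in the notation of Section~\ref{sec:background}. The lower bound assumes $\binom k2\le n$. Upper bounds marked $(\ast)$ use a randomized learner.}
\label{tab:summary}
\end{table}

\section{Background on transductive learning and one-inclusion graphs}
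\label{sec:background}

We recall the framework of \citet{haussler1994} and its multi-group version from \citet{bergam2026price}. A concept class on $n$ points is a non-empty set $V\subseteq\{0,1\}^n$, and a \emph{group} is a set $S\subseteq[n]$. Nature picks $v\in V$, and an index $i\in[n]$ is drawn uniformly. The learner sees $i$ and all coordinates of $v$ except $v_i$, and must guess $v_i$. Its error rate on $S$ is the probability that $i\in S$ and the guess is wrong.

\paragraph{Learners as orientations.}
The \emph{one-inclusion graph} $G$ is the subgraph of the hypercube $Q_n$ induced by $V$. The \emph{direction} of an edge is the coordinate in which its endpoints differ, so a vertex has at most one edge in each direction. Let $G^S$ be the spanning subgraph formed by the edges with directions in $S$.

What the learner sees either determines $v$ or narrows it down to the endpoints of an edge. In the second case the guess is wrong for exactly one endpoint, which we call the \emph{tail} of the edge. A deterministic learner is thus an \emph{orientation} $\phi$, meaning a choice of tail for each edge, and a randomized learner is a random orientation. Write $\outdeg_{H,\phi}(v)$ for the number of edges of a subgraph $H$ with tail $v$. The error rate on $S$ is then $\frac1n\E[\outdeg_{G^S,\phi}(v)]$.

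\paragraph{The price.}
The benchmark for a group $S$ is
\[
  \opt_S(G):=\min_{\phi}\max_{v\in V}\outdeg_{G^S,\phi}(v),
\]
where $\phi$ is deterministic. The \emph{price} of $G$ with a family of groups $\groups$ is the least $c\ge0$ for which some randomized orientation $\phi$ satisfies
\[
  \E[\outdeg_{G^S,\phi}(v)]\le c\,\opt_S(G)
  \qquad\text{for all } v\in V,\ S\in\groups .
\]
Let $P(n,k)$ be the largest price of an instance with $n$ points and at most $k$ groups.

We also use the maximum density $\rho(H):=\max_{\emptyset\ne W\subseteq V(H)}|E(H[W])|/|W|$. An edge inside $W$ has its tail in $W$, so $\rho(G^S)\le\opt_S(G)$. If $G^S$ has an edge, then $\rho(G^S)\ge1/2$ and $\opt_S(G)\ge1$. Otherwise both are zero.

\section{Lower bound on the price}
\label{sec:lb}

The following is the main theorem of \citet[Theorem~1]{bergam2026price}.

\begin{theorem}
\label{thm:lb}
Let $k\ge3$ and $n\ge\binom k2$ be integers. Some induced subgraph $G$ of $Q_n$ and some family $\groups$ of exactly $k$ groups have both of these properties.
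\begin{itemize}
\item Every $S\in\groups$ has $\opt_S(G)=1$.
\item Every randomized orientation $\phi$ has $\E[\outdeg_{G^S,\phi}(v)]\ge(k-1)/2$ for some vertex $v$ and some $S\in\groups$.
\end{itemize}
\end{theorem}

The plan is to make the directions at each vertex form exactly one group, while different groups share only one direction. The device that does this, moving a single parity defect around a graph, is familiar from Tseitin formulas (see Appendix~\ref{sec:related}).

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Take $k$ lamps, with only lamp $k$ lit. For each pair $\{a,b\}$ of lamps, install a switch that toggles both. Give each switch its own coordinate and fix any unused coordinates to $0$, so that a vector records which switches are pressed. Let $V$ consist of the vectors that leave \emph{exactly one lamp lit}; it contains $0$. Let $S_a$ consist of the $k-1$ switches wired to lamp $a$. These $k$ groups are distinct, since $|S_a\cap S_b|=1<k-1$ for $a\ne b$.

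If only lamp $a$ is lit, then flipping a switch $\{a,b\}$ moves the light to $b$, while flipping a switch outside $S_a$ leaves three lamps lit. Hence
\begin{equation}
\label{eq:key}
  \text{if $v\in V$ lights $a$, then the set of directions of the edges at $v$ is $S_a$.}
\end{equation}

Fix $a$. Each edge of $G^{S_a}$ has an endpoint that lights some $b\ne a$; make it the tail. By \eqref{eq:key}, that endpoint has only $|S_a\cap S_b|=1$ edge in $G^{S_a}$. So $\opt_{S_a}(G)\le1$, with equality because $G^{S_a}$ has an edge at $0$.

By \eqref{eq:key}, $G$ is $(k-1)$-regular, so the out-degrees of every orientation average $(k-1)/2$. Under a randomized orientation, some vertex therefore has expected out-degree at least $(k-1)/2$. By \eqref{eq:key} again, all edges at that vertex lie in a single $G^{S_a}$.
\end{proof}

\section{Methods for finding orientations that match the lower bound}
\label{sec:ub}

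We give two deterministic methods. The first bounds the price in terms of the number of points, and the second in terms of the number of groups.

\subsection{Weighted peeling method}
\label{sec:peeling}

Like \citet{bergam2026price}, we follow \citet{kuzmin2007} in deleting vertices one at a time. Our rule for choosing the next vertex makes edges in rare directions expensive.

\begin{theorem}
\label{thm:peel}
Given only an induced subgraph $G$ of $Q_n$, one can construct an orientation $\phi$ with
\[
  \outdeg_{G^S,\phi}(v)\le\sqrt{2n\,\rho(G^S)}
  \qquad\text{for all vertices $v$ and all } S\subseteq[n].
\]
\end{theorem}

Since $\rho(G^S)$ is zero or at least $1/2$, the right-hand side is at most $2\sqrt n\,\rho(G^S)$. This recovers Theorem~2 of \citet{bergam2026price}. It is also at most $\sqrt{2n}\,\opt_S(G)$, so the price is at most $\sqrt{2n}$.

\begin{proof}[Proof of Theorem~\ref{thm:peel}]
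Start with $H=G$, and repeat the following step until no vertex remains. Let $m_i$ be the current number of edges of $H$ in direction $i$, and give each of them weight $1/m_i$. Choose a vertex $v$ whose edges have the least total weight, make it the tail of these edges, and delete it.

At any step the weights sum to at most $n$, so the edges at the chosen $v$ weigh at most $2n/|V(H)|$ in total. Given $S$, let $T$ be the set of their directions that lie in $S$. By Cauchy--Schwarz,
\[
  \outdeg_{G^S,\phi}(v)^2=|T|^2
  \le\Bigl(\sum_{i\in T}\frac1{m_i}\Bigr)\Bigl(\sum_{i\in T}m_i\Bigr)
  \le\frac{2n}{|V(H)|}\,|E(H^S)|
  \le 2n\,\rho(G^S). \qedhere
\]
\end{proof}

\subsection{Priority method}
\label{sec:priority}

Here $G$ may be any finite graph, and a group may be any set $F$ of edges. Let $G^F$ be the spanning subgraph with edge set $F$, and define $\opt_F(G)$ as before. The next result is Theorem~3 of \citet{bergam2026price}, with the randomization removed.

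\begin{theorem}
\label{thm:priority}
Given a graph $G$ and edge sets $F_1,\dots,F_k$, one can construct an orientation $\phi$ with
\[
  \outdeg_{G^{F_j},\phi}(v)\le k\,\opt_{F_j}(G)
  \qquad\text{for all vertices $v$ and all } j\in[k].
\]
\end{theorem}

\begin{proof}
Choose an orientation $\phi_j$ attaining $o_j:=\opt_{F_j}(G)$ for each $j$, and renumber so that $o_1\le\dots\le o_k$. Orient each edge as $\phi_t$ does, where $F_t$ is the first set containing it (arbitrarily if there is none). Every edge of $F_j$ is decided by some $t\le j$, and each $t$ makes $v$ the tail of at most $o_t\le o_j$ of the edges it decides. So $v$ is the tail of at most $j\,o_j\le k\,o_j$ edges of $F_j$.
\end{proof}

For $n,k\ge3$, apply Theorem~\ref{thm:lb} with the largest $k'\le k$ such that $\binom{k'}2\le n$. Then $k'\ge3$ and $k'\ge\min\{k,\lfloor\sqrt{2n}\rfloor\}$, so the three theorems give
\begin{equation}
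\label{eq:theta}
  \tfrac12\min\{k,\sqrt{2n}\}-1\ \le\ P(n,k)\ \le\ \min\{k,\sqrt{2n}\}.
\end{equation}

\section{Optimal constants in the price}
\label{sec:constants}

\citet{bergam2026price} conjectured that randomization removes the factor of two from their $2\sqrt n$ bound. This is true, and in fact the left-hand side of \eqref{eq:theta} is within $3/2$ of $P(n,k)$.

\begin{theorem}
\label{thm:sharp}
For all positive integers $n$ and $k$,
\[
  P(n,k)\le\min\Bigl\{\frac{k+1}2,\ \sqrt{\frac n2}\Bigr\}.
\]
Equality holds if $n\ge k(k+1)$, and also if $n=2m^2$ and $k\ge2m$ for a positive integer $m$. Moreover, every induced subgraph $G$ of $Q_n$ has a randomized orientation $\phi$ with $\E[\outdeg_{G^S,\phi}(v)]\le\sqrt n\,\rho(G^S)$ for all vertices $v$ and all $S\subseteq[n]$.
\end{theorem}

The bounds in $n$ come from a minimax argument. The bound in $k$ uses the original voting rule with its weights squared, and the cases of equality come from rewiring the lamps. Appendix~\ref{sec:sharp-proof} has the proof.

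\section{Discussion}

The lower bound rests on a fact about the complete graph $K_k$: each star can be oriented with out-degrees at most one, yet every orientation of $K_k$ gives some vertex out-degree at least $(k-1)/2$. The lamps serve only to carry this example into the hypercube, at a cost of one coordinate per edge. That cost is the source of the square root. For deterministic learners, our bounds still leave a gap of about a factor of two, and we do not know the right constant.

\section{AI disclosure}

This paper, including its proofs, was written by an AI system.

\appendix

\section{Additional related work}
\label{sec:related}

The only earlier proofs of the three bounds that we know of are those of \citet{bergam2026price}. They define the set $V$ of Theorem~\ref{thm:lb} as a union of $k$ fibers of a linear map $\lambda$ over $\mathbb F_2$. In their notation, our vector of lit lamps is $\lambda(v)+e_k$. (It is this vector, rather than $\lambda(v)$, that has the Hamming weight three mentioned in their proof. Their conclusion is unaffected.)

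The same set is known in proof complexity. The requirement that all lamps be off is an unsatisfiable parity formula of \citet{tseitin1968} on $K_k$. The members of $V$ violate exactly one constraint, so they are its \emph{critical} assignments in the sense of \citet{huynh2012}. The observation that flipping variables either moves a violation or creates two more appears, for example, in \citet[Section~4.1]{goos2014}. In topological language, $G$ is the $\mathbb Z/2$-homology cover of $K_k$; see \citet{arzhantseva2012} for such covers.

The counts $m_i$ and the Cauchy--Schwarz inequality already occur in the peeling analysis of \citet{bergam2026price}. What Theorem~\ref{thm:peel} adds is the reciprocal weighting, which selects one vertex for all groups at once. The rule in Theorem~\ref{thm:priority} is a decision list~\citep{rivest1987}, and \citet{tosh2022} used decision lists over groups in statistical learning. A linear programming view of multi-group orientations appears in \citet{bergam2026oig}. The lossless guarantee asserted in the March 2026 version of that preprint is ruled out by Theorem~\ref{thm:lb}, and we use none of its results.

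\section{Proofs for Section~\ref{sec:constants}}
\label{sec:sharp-proof}

The three subsections below together prove Theorem~\ref{thm:sharp}.

\subsection{Bounds in terms of the number of points}

We first let Nature move first, with a mixed strategy.

\begin{lemma}
\label{lem:bayes}
Let $G$ be an induced subgraph of $Q_n$. For every distribution on pairs $(v,S)$ of a vertex and a group, some orientation $\phi$ has
\[
  \E[\outdeg_{G^S,\phi}(v)]\le\sqrt{\tfrac n2\,\E[\rho(G^S)]}.
\]
\end{lemma}

\begin{proof}
Let $b_i(\phi)$ be the probability that $i\in S$ and $v$ is the tail of an edge in direction $i$. This depends only on how the edges in direction $i$ are oriented, so one orientation $\phi$ minimizes every $b_i(\phi)$. Call the minima $b_i$. The quantity to be bounded is $\sum_ib_i$. An orientation and its reverse define disjoint sub-events of $\{i\in S\}$, so
\begin{equation}
\label{eq:half}
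  b_i\le\tfrac12\Pr[i\in S].
\end{equation}
Next let $p_u:=\Pr[v=u]$ and $W_t:=\{u:p_u>t\}$. Compare $\phi$ with an orientation in which each tail is an endpoint of least $p_u$. For every fixed $T\subseteq[n]$, this gives
\begin{equation}
\label{eq:fixed}
  \sum_{i\in T}b_i
  \le\sum_{\{u,w\}\in E(G^T)}\min\{p_u,p_w\}
  =\int_0^1|E(G^T[W_t])|\,dt
  \le\rho(G^T)\int_0^1|W_t|\,dt
  =\rho(G^T).
\end{equation}
By Cauchy--Schwarz, \eqref{eq:half}, and \eqref{eq:fixed},
\[
  \Bigl(\sum_ib_i\Bigr)^2
  \le n\sum_ib_i^2
  \le\frac n2\sum_i\Pr[i\in S]\,b_i
  =\frac n2\,\E\Bigl[\sum_{i\in S}b_i\Bigr]
  \le\frac n2\,\E[\rho(G^S)]. \qedhere
\]
\end{proof}

Groups for which $G^S$ has no edge satisfy every claimed bound, so discard them. Let $f$ be either of the functions $S\mapsto\sqrt{n/2}\,\opt_S(G)$ and $S\mapsto\sqrt n\,\rho(G^S)$. The bound in Lemma~\ref{lem:bayes} is at most $\E[f(S)]$. For the first function, this is because $\E[\opt_S(G)]\ge\max\{1,\E[\rho(G^S)]\}$. For the second, it is because $\E[\rho(G^S)]\ge1/2$.

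We use the minimax theorem~\citep{neumann1928} in the following form. If, in a finite real matrix, every distribution on columns gives some row a non-positive mean, then some distribution on rows gives every column a non-positive mean. Apply this with rows $\phi$, columns $(v,S)$, and entries $\outdeg_{G^S,\phi}(v)-f(S)$. It yields a randomized orientation with $\E[\outdeg_{G^S,\phi}(v)]\le f(S)$ for all $v$ and $S$. The two choices of $f$ prove $P(n,k)\le\sqrt{n/2}$ and the last claim of Theorem~\ref{thm:sharp}.

\subsection{Bound in terms of the number of groups}

Take $F_j$, $\phi_j$, and $o_j$ as in the proof of Theorem~\ref{thm:priority}, discarding empty sets. For each edge, draw one of the sets $F_t$ containing it, with probability proportional to $o_t^{-2}$, and follow $\phi_t$. Edges in no set are oriented arbitrarily. (With weights $o_t^{-1}$, this is the rule of \citealp{bergam2026price}.)

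An edge of $F_j$ draws a given $t\ne j$ with probability at most $o_j^2/(o_j^2+o_t^2)\le o_j/(2o_t)$. Under $\phi_t$, a vertex $v$ is the tail of at most $o_t$ edges of $F_t$. Hence
\[
  \E[\outdeg_{G^{F_j},\phi}(v)]\le o_j+\sum_{t\ne j}o_t\cdot\frac{o_j}{2o_t}\le\frac{k+1}2\,o_j .
\]

\subsection{Cases of equality}

Let $B$ be a loopless $r$-regular multigraph with at most $n$ edges. Suppose we are given groups of edges of $B$ such that each group can be oriented with out-degrees at most one, and the edges at each vertex all lie in a common group.

Build $G$ as in Theorem~\ref{thm:lb}, with a lamp for each vertex of $B$, a switch for each edge, and one lamp initially lit. As before, the directions at a vertex of $G$ are exactly the switches wired to its lit lamp, and flipping one moves the light along that edge of $B$. Orient each edge of $G^S$ in the same way as its switch is oriented in $S$. A vertex of $G$ then has the out-degree of its lit lamp, so $\opt_S(G)\le1$. Since $G$ is $r$-regular, the last paragraph of the proof of Theorem~\ref{thm:lb} shows that the price is at least $r/2$. We use two choices of $B$.
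\begin{itemize}
\item Take two copies of $K_k$, and join each vertex $a$ to its twin $a'$ by two parallel edges. There are $k(k+1)$ edges, and $r=k+1$. The $k$ groups are the sets of edges meeting $\{a,a'\}$.
\item Take $K_{2m}$ and double the edges of a perfect matching. There are $2m^2$ edges, and $r=2m$. The groups are the sets of edges meeting a single vertex $a$, so there are at most $2m$.
\end{itemize}
In both cases, each group contains one parallel pair. Orient that pair as a cycle, and orient the group's other edges toward $a$ (or $a'$). All out-degrees are then at most one. The prices are therefore at least $(k+1)/2$ and $m$ respectively. These meet the upper bounds for $n\ge k(k+1)$ and for $n=2m^2$, which completes the proof of Theorem~\ref{thm:sharp}. \qed

\end{document}
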